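\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}

\begin{document}

\begin{center}
{\bf\large Detecting multiple change points:\\ how many observations must be read}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the estimation of a possibly divergent number $K$ of mean changes among $n$ observations. The errors are independent with a common law, which is unknown and need not have moments or a density. Segments have length at least $\alpha$ and jumps have size at least $\nu$. We give a procedure that, with probability $1-\delta$, finds $K$ once $\alpha\nu^2\gtrsim\log\{n/(\alpha\delta)\}$ and locates all changes within $O\{\nu^{-2}\log(K/\delta)\}$. These are the optimal orders for Gaussian errors, yet the procedure reads only part of the data. When $K=o(n/\alpha)$ and the spacing is well above this threshold, we prove that
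\[
(1+o(1))\left\{\frac{n}{\alpha D}\log\frac{K+1}{\delta}+\frac KC\log\frac\alpha r\right\}
\]
reads are sufficient and necessary to count the changes and locate them within $r$. Here $D$, assumed finite, is a Kullback--Leibler divergence and $C$ is a channel capacity. Both are determined by the error law, and both are attained without knowing it. We also treat vanishing jumps and changes in variance or distribution.
\end{abstract}

\section{Introduction}

Finding the places where the mean of a long sequence changes is a classical problem \citep{page}. \citet{pulse} approach it with the PULSE criterion, a ridge ratio of doubly averaged moving sums. Their main result (Theorem~2.1 there) concerns independent identically distributed errors and a minimum spacing $\alpha^*\gg n^{1/2}\log^2n$. The number $K$ of changes may diverge, provided $n/(\alpha^*K)\to\infty$. The result states that $K$ is estimated consistently and that the location errors are $o_P(\alpha_n)$, for a window $\alpha_n\gg n^{1/2}\log^2n$. Its proof rests on a strong approximation, and hence on moments of the errors. The criterion uses all $n$ observations.

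Other work falls into two groups, according to whether the whole sequence is read. In the first group the optimal orders are known for sub-Gaussian errors. With jumps of size at least $\nu$, detection requires $\alpha^*\nu^2\gtrsim\log(n/\alpha^*)$ \citep{chanwalther}, and the largest location error is of order $\nu^{-2}\log(K+1)$. \citet{verzelen} attain both orders in a multiscale form, and \citet{davis} study optimal constants for detection. The moving sum methods of \citet{eichinger} and \citet{chokirch} allow heavy tails, at the price of powers of $n$ and $K$ in place of the logarithms. \citet{padilla} avoid moment conditions by using the Kolmogorov distance, with $\log n$ in both bounds. \citet{kovacs} reduce the number of evaluations of a gain function, but each evaluation summarizes a long stretch of data.

In the second group the statistician chooses what to read. \citet{lu} refine pilot estimates obtained from a sparse subsample. They work mainly with Gaussian errors and polynomial spacing, and their budgets are powers of $n$. In the bandit version of the problem a location can be sampled repeatedly and the number of changes to be found is given. There \citet{lazzaro} find the exact budget for a fixed signal as the error probability vanishes. \citet{graf} adapt to unknown spacings under sub-Gaussian errors, with bounds that match up to constants and logarithmic factors. Exact constants are also known in two simpler problems: sparse support recovery, where a Kullback--Leibler divergence appears \citep{malloy}, and noisy binary search for one target, where a channel capacity appears \citep{bz,gretta}. \citet{tanczos} treat supports that are unions of intervals in Gaussian noise.

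None of these results determines how much of the sequence must be read when $K$ is unknown or divergent and the error law is unknown. We answer this question, constants included, and strengthen the theorem of \citet{pulse} in three ways. First, for every error law, the spacing may be logarithmic and the location errors are logarithmic in $K$. Second, the same procedure reads only about
\[
N^*=\frac{n}{\alpha D}\log\frac{K+1}{\delta}+\frac KC\log\frac\alpha r
\]
entries, where $\alpha$ is a lower bound on the spacing, $r$ is the required accuracy, $\delta$ is the error probability, and $D$ and $C$ are defined in \eqref{DC}. Third, no procedure can manage with $(1-\epsilon)N^*$ reads, even if it knows the error law. The last two statements hold when $D<\infty$ and $n/(\alpha K)\to\infty$, the regime of \citet{pulse}. Under their spacing condition, our stronger conclusions follow from $o(n^{1/2}/\log n)$ observations.

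Section~2 constructs the procedure and states the main theorems. Section~3 covers jumps that tend to zero, and Section~4 covers changes in variance and distribution. Section~5 discusses limitations. The proofs are in the Appendix.

\section{Methodological Development}

\subsection{Notations}

Let
\[
X_i=\mu_i+\varepsilon_i,\qquad 1\le i\le n,
\]
where the $\varepsilon_i$ are independent with an arbitrary common law $F$ on $\mathbb R$. If $F$ has no mean, $\mu_i$ is a location parameter. The change points are $0=z_0<z_1<\dots<z_K<z_{K+1}=n$. The vector $\mu$ is constant on the $k$th segment $(z_{k-1},z_k]$, where the observations have law $P_k$, and its $k$th jump has size $\beta_k=|\mu_{z_k+1}-\mu_{z_k}|$.

For an integer $\alpha\le n$ and $0<\nu\le1$, let $\cM$ be the class of all $\mu$ whose segments have length at least $\alpha$ and whose jumps have size at least $\nu$. The restriction $\nu\le 1$ is a choice of units. Let $\cM_K$ be the subclass with exactly $K$ changes. For $0<\delta\le1/2$ put
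\[
M=\frac n\alpha,\qquad L=\log\frac{K+1}\delta,\qquad
\Lambda=\log\frac M\delta+\log\log(16+\alpha\nu^2).
\]
Note that $K+1\le M$ and $\Lambda\ge1$.

A \emph{procedure} reads entries one at a time, choosing each index from the values already seen and possibly from external randomness. After $N$ reads it stops and reports $\hat K$ and $\hat z_1,\dots,\hat z_{\hat K}$. It is \emph{$\delta$-reliable} if, for every $\mu\in\cM$, it reports the correct number of changes with probability at least $1-\delta$. Success at accuracy $r$ is the event
\[
\cS(r)=\Big\{\hat K=K,\ \max_{k\le K}|\hat z_k-z_k|\le r\Big\}.
\]

We write $Pg=\int g\,dP$, $P(x)=P(-\infty,x]$ and $\|P-Q\|=\sup_x|P(x)-Q(x)|$. Let $F_\beta$ be the law of $\varepsilon_1+\beta$, and put $\kappa=\|F-F_1\|/4>0$. Since $\|F-F_\beta\|=\sup_xF(x,x+|\beta|]$, covering a unit interval by at most $2/|\beta|$ intervals of length $|\beta|\le1$ gives
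\begin{equation}\label{kappa}
\|F-F_\beta\|\ge2\kappa\min(|\beta|,1).
\end{equation}
In particular $\Delta_k:=\|P_k-P_{k+1}\|\ge2\kappa\min(\beta_k,1)\ge2\kappa\nu$.

With $R_\pi=\pi P+(1-\pi)Q$, the capacity of the channel with output laws $P$ and $Q$ is
\[
\Capa(P,Q)=\max_{0<\pi<1}\{\pi\KL(P\|R_\pi)+(1-\pi)\KL(Q\|R_\pi)\}\le\log2 .
\]
The two constants of the problem are
\begin{equation}\label{DC}
D=\inf_{|\beta|\ge\nu}\KL(F\|F_\beta),\qquad C=\inf_{|\beta|\ge\nu}\Capa(F,F_\beta).
\end{equation}
Both are positive, by \eqref{kappa} and Pinsker's inequality. For $N(0,\sigma^2)$ errors, $D=\nu^2/(2\sigma^2)$.

\subsection{Criterion Construction}

There are two tasks. Each stretch of length about $\alpha$ must be checked for a change, and each change found must be located. Almost all stretches contain no change, so the first task calls for a test that accepts quickly. The second is a noisy binary search in which the noise law is unknown and no entry can be redrawn.

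The inputs are $\alpha,\nu,\delta$ and an integer $V$ that controls how closely the constants are approached. Put
\[
\gamma=\frac1V,\qquad \eta=\frac\nu{V^6},\qquad q=\lceil\eta^{-2}\rceil,\qquad b=q\lceil V\Lambda\rceil,\qquad
s=4b\Big(\Big\lfloor\frac\alpha{4b}\Big\rfloor-2\Big).
\]
If an instruction below cannot be carried out, the procedure stops with an arbitrary answer.

\medskip\noindent
{\it Restricted Divergences.} Let $\cG$ be the set of functions $g=\nu\psi$ with
\[
\psi=a_0+\sum_{j=1}^Va_j1_{(-\infty,x_j]},\qquad a_j\in V^{-1}\mathbb Z,\quad x_j\in\mathbb R,\quad \sum_{j=1}^V|a_j|\le V,\quad \sup|\psi|\le\log V .
\]
With $\phi_g=e^g/(1+e^g)$, define
\begin{align*}
d(g;P,Q)&=Pg-\log Qe^g,\\
c(g;P,Q)&=\log\big[\exp(P\log\phi_g)+\exp\{Q\log(1-\phi_g)\}\big].
\end{align*}
The first is the Donsker--Varadhan functional for $\KL(P\|Q)$. The second comes from the variational formula for capacity of \citet{arimoto} and \citet{blahut}. Let $D_V(P,Q)$ and $C_V(P,Q)$ be their suprema over $g\in\cG$, and put
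\[
D_V=\inf_{|\beta|\ge\nu}D_V(F,F_\beta),\qquad C_V=\inf_{|\beta|\ge\nu}C_V(F,F_\beta).
\]
Unlike $D$ and $C$, these are Lipschitz in $F$ for the Kolmogorov distance, so they can be estimated from a short stretch of data.

\medskip\noindent
{\it Screening.} This stage uses only entries of odd index. The intervals $(4b(h-1),4bh]$ are called \emph{cells}. For $i\ge0$ with $is+4b\le n$, \emph{station} $i$ is the cell $(is,is+4b]$. The $b$ odd entries of its first half are its \emph{probe}, and those of its second half are its \emph{reference}. Let $\hat F_{i,t}$ be the empirical law of the first $t$ entries of probe $i$.

Read the reference of station $0$ and call its empirical law $\hat P_1$. Let $\hat D$ be the value of $D_V$ with $\hat P_1$ in place of $F$, and put
\[
\ell_j=\log(10Vj^{1+\gamma}/\delta),\qquad m_j=\min\{b,(1+\gamma)\ell_j/\hat D\}.
\]
Start with $j=1$ and visit the stations $i=1,2,\dots$ in order. Read the probe in batches of $q$ entries. The station \emph{passes}, and is left at once, when at the end of a batch the number $t$ of entries read satisfies
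\[
t\ge m_j\quad\text{and}\quad\|\hat F_{i,t}-\hat P_j\|\le2\eta .
\]
If the whole probe is read without passing, raise an \emph{alarm}: record $i_j=i$, read the reference of the station, call its empirical law $\hat P_{j+1}$, and increase $j$ by one. The estimate $\hat K$ is the number of alarms. The minimum sample size $m_j$ grows with the number of changes found so far, which is why $K$ need not be known.

\medskip\noindent
{\it Searching.} This stage uses only entries of even index and is run separately for each alarm $k$. Write $\hat P=\hat P_k$ and $\hat Q=\hat P_{k+1}$. Let $g\in\cG$ attain $\hat c=C_V(\hat P,\hat Q)$; for empirical laws this is a maximum of finitely many values. Put
\[
\pi=\exp(\hat P\log\phi_g-\hat c),\qquad \rho_+=\phi_g/\pi,\qquad \rho_-=(1-\phi_g)/(1-\pi).
\]
The definition of $c$ gives
\begin{equation}\label{rho}
\pi\rho_++(1-\pi)\rho_-\equiv1,\qquad \hat P\log\rho_+=\hat Q\log\rho_-=\hat c .
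\end{equation}
Give equal weights $w_h$, with sum one, to the cells of the \emph{bracket} $((i_k-1)s-4b,\ i_ks+8b]$. Repeat the following steps
\[
T=\lceil(1+\gamma)\log(\alpha\nu^2)/\hat c\rceil+V^4b
\]
times, or until all even entries of the bracket have been read.
\begin{enumerate}
\item Find the cell $h$ with $w_h>0$, and the $\lambda\in(0,1]$, for which $\sum_{h'<h}w_{h'}+\lambda w_h=1-\pi$.
\item Read the leftmost even entry $Y$ of cell $h$ that this search has not yet read.
\item Multiply the weights to the left of $h$ by $\rho_-(Y)$, those to the right by $\rho_+(Y)$, and $w_h$ by $\lambda\rho_-(Y)+(1-\lambda)\rho_+(Y)$. By \eqref{rho} the sum remains one.
\item If all $2b$ even entries of cell $h$ have now been read, call the cell \emph{exhausted}, set $w_h=0$ and renormalize.
\end{enumerate}
Steps 1--3 are the scheme of \citet{horstein} and \citet{bz}, with estimated multipliers. Step~4 deals with the lack of repeated draws. Deleting a cell can only increase the other weights, and this will force the search to exhaust the cells around the change.

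\medskip\noindent
{\it Criterion.} Let $x$ maximize $|\hat P(x)-\hat Q(x)|$, and put
\[
\chi(y)=\pm\big[1\{y\le x\}-\{\hat P(x)+\hat Q(x)\}/2\big],
\]
with the sign for which $\hat P\chi\ge0$. Call an exhausted cell \emph{positive} if the sum of $\chi$ over its last $b$ even entries is positive. Let $J_k$ be the union of the rightmost positive cell and the next cell. If both are exhausted, take
\[
\hat z_k\in\operatorname*{arg\,max}_{t\in J_k}\sum_{i\in J_k,\ i\le t,\ i\text{ even}}\chi(X_i).
\]
This step reads nothing new.

\begin{theo}\label{main}
Let $F$ be any law on $\mathbb R$. Assume that $V\ge64/\kappa^2$ and
\begin{equation}\label{spacing}
\alpha\nu^2\ge V^{15}\Lambda .
\end{equation}
Then $\min(D_V,C_V)\ge\kappa^2\nu^2/16$, and for every $\mu\in\cM$ the following hold together with probability at least $1-\delta$.

(1) $\hat K=K$.

(2) For every $k\le K$,
\[
|\hat z_k-z_k|\le\frac{17\log(10K/\delta)}{\Delta_k^2}\le\frac{5\log(10K/\delta)}{\kappa^2\min(\beta_k,1)^2}.
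\]

(3) The number of reads satisfies
\begin{equation}\label{reads}
N\le\Big(1+\frac4V\Big)\Big\{\frac{ML}{D_V}+\frac{K\log(\alpha\nu^2)}{C_V}\Big\}+\frac{V^{18}}{\nu^2}\{M+(K+1)\Lambda\}.
\end{equation}
\end{theo}

\begin{remark}
For fixed $V$, condition \eqref{spacing} holds once $\alpha\nu^2$ exceeds a constant multiple of $\log\{n/(\alpha\delta)\}$. This order and the order in (2) are optimal for Gaussian errors even when all data are read \citep{chanwalther,verzelen}. If $V\to\infty$ slowly, no information about $F$ is needed.

To recover the conclusions of \citet{pulse} from their own inputs, let $\alpha$ be their window $\alpha_n$ and $\nu$ their ridge $c_n\to0$, which satisfy $\alpha_nc_n^2/\log n\to\infty$. Take $\delta=1/n$. For jumps bounded away from zero we obtain $\hat K=K$ and errors $O(\log n)=o(\alpha_n)$, with no condition on moments or on $K$. If instead $\nu$ is fixed and $\alpha\asymp\alpha^*$, then for fixed $V$ the bound \eqref{reads} is $O(n\log n/\alpha^*)$, which is $o(n^{1/2}/\log n)$ under their spacing condition.
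\end{remark}

The next theorem identifies the exact cost. Let $\alpha$, $K\ge1$, $\delta$ and $r$ depend on $n$ in such a way that
\begin{equation}\label{regime}
\omega:=\min\Big\{\frac{\alpha\nu^2}{\log(M/\delta)},\ \frac MK,\ L,\ \log\frac\alpha r\Big\}\to\infty,
\qquad r\ge\frac{5\log(10K/\delta)}{\kappa^2\nu^2}.
\end{equation}
Thus $r$ may be anything from the optimal order up to $o(\alpha)$, and $K$ may stay fixed if $\delta\to0$. Put
\begin{equation}\label{Nstar}
N^*=\frac{ML}D+\frac{K\log(\alpha/r)}C .
\end{equation}

\begin{theo}\label{exact}
Fix $F$ and $\nu$ with $D<\infty$, fix $0<\epsilon<1$, and assume \eqref{regime}.

(1) Let $V\to\infty$ with $V\le\log\omega$, and put $p=\max[1,\lfloor r\nu^2/\{V\log(M/\delta)\}\rfloor]$. Apply the procedure to $X_p,X_{2p},\dots$ with spacing bound $\lfloor\alpha/p\rfloor$, and multiply the estimated locations by $p$. For all large $n$ this procedure is $\delta$-reliable, and
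\[
\inf_{\mu\in\cM_K}\Pr{}_\mu\{\cS(r),\ N\le(1+\epsilon)N^*\}\ge1-\delta .
\]

(2) Every sequence of $\delta$-reliable procedures, even with knowledge of $F$, satisfies
\begin{equation}\label{converse}
\inf_{\mu\in\cM_K}\Pr{}_\mu\{\cS(r),\ N\le(1-\epsilon)N^*\}\to0 .
\end{equation}

(3) If $K\to\infty$ and $\log(1/\delta)=o(\log K)$, then \eqref{converse} holds for every sequence of procedures, including those that are given both $F$ and $K$.
\end{theo}

\begin{remark}
The procedure in (1) does not use $F$, and $K$ enters only through the requirement that $V$ grow slowly enough. So, to first order, knowing the error law saves nothing, and in the setting of (3) neither does knowing $K$. The proofs of (2) and (3) also apply when an index may be sampled repeatedly with fresh noise. Hence $N^*$ is the exact cost under bandit feedback as well.
\end{remark}

\section{Weak signals case}

Theorem~\ref{main} is a finite-sample statement, so it already covers $\nu\to0$ for every $F$. For exact constants we assume that $F$ has an absolutely continuous density $f$ with Fisher information $I=\int f'^2/f<\infty$, and that as $\beta\to0$
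\begin{equation}\label{reg}
\KL(F\|F_\beta)=(1+o(1))\frac{I\beta^2}2,\qquad \int\Big(\log\frac{dF}{dF_\beta}\Big)^2dF=O(\beta^2).
\end{equation}
This holds for normal errors and whenever $\log f$ is Lipschitz, as for Laplace, logistic and Student errors, including Cauchy errors.

\begin{theo}\label{weak}
Let $F$ be fixed and satisfy these assumptions. Let $\nu\to0$ at any rate compatible with \eqref{regime}. Then the three parts of Theorem~\ref{exact} hold with
\[
N^*=\frac1{I\nu^2}\Big\{\frac{2n}\alpha\log\frac{K+1}\delta+8K\log\frac\alpha r\Big\}.
\]
\end{theo}

The weak signal theorem of \citet{pulse} requires jumps of larger order than $(\log\alpha_n)^{-1/5}$. Here it suffices that $\nu\gg\{\log(M/\delta)/\alpha\}^{1/2}$.

\section{Extension}

The location structure enters the procedure only through $\hat D$. Replacing $\hat D$ by a constant gives a result for arbitrary changes in distribution.

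\begin{theo}\label{ext}
Let the $X_i$ be independent with arbitrary laws $P_1,\dots,P_{K+1}$ on segments of length at least $\alpha$, and suppose that $\Delta_k=\|P_k-P_{k+1}\|\ge\nu$ for all $k$. Run the procedure with $V=256$ and $\hat D=\nu^2/64$, and assume \eqref{spacing}. With probability at least $1-\delta$, we have $\hat K=K$ and $|\hat z_k-z_k|\le17\log(10K/\delta)/\Delta_k^2$ for all $k$, and \eqref{reads} holds with $D_V=C_V=\nu^2/64$.
\end{theo}

\begin{remark}
Consider variance changes, $X_i=\mu+\sigma_i\varepsilon_i$, with $\mu$ unknown and $\Pr(\varepsilon_1\ne0)>0$. Apply the argument for \eqref{kappa} to $\log|\varepsilon_1|$ on one of the events $\{\varepsilon_1>0\}$ and $\{\varepsilon_1<0\}$. It shows that a jump of size $\beta$ in $\log\sigma_i$ gives $\Delta_k\gtrsim\min(\beta,1)$. So Theorem~\ref{ext} applies, with no moment condition.

Suppose further that $\mu$ is known and that the errors are symmetric with no atom at zero. Then $\log|X_i-\mu|$ follows the model of Section~2, and the signs of $X_i-\mu$ are only external randomness. Theorem~\ref{exact} therefore gives the exact cost whenever the corresponding $D$ is finite. For normal errors, $D=\nu-(1-e^{-2\nu})/2$.
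\end{remark}

\section{Discussion}

The cost \eqref{Nstar} has two sources. Ruling out an overlooked segment costs $L/D$ reads in each of $n/\alpha$ stretches. Locating a change requires $\log(\alpha/r)$ nats of information, and one read supplies at most $C$ of them in the worst case.

We have counted reads rather than arithmetic operations. For fixed $V$, however, each supremum over $\cG$ involves $O(b^V)$ distinct functions on the sample, the infimum defining $\hat D$ involves $O(b^2)$ orderings, and the weights have $O(T)$ constant pieces. For fixed $V$ and $\nu$, and $\log(1/\delta)=O(\log n)$, the running time is therefore $N$ times a power of $\log n$.

The results have limitations. The powers of $V$ were chosen to keep the proofs short and are far too large for practical use; we make no numerical claims. The procedure needs lower bounds on the spacing and the jumps, and it does not exploit multiscale configurations as \citet{verzelen} and \citet{graf} do. Finally, when $K\asymp n/\alpha$, or when $D=\infty$ as for bounded errors, Theorem~\ref{main} still applies but we have not determined the exact cost.

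\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We use the following standard facts.
\begin{itemize}
\item The empirical law $\hat F_t$ of $t$ independent draws from any law $P$ satisfies $\Pr(\|\hat F_t-P\|>x)\le2e^{-2tx^2}$ \citep{massart}.
\item (Ville) A nonnegative supermartingale started at one ever reaches $x$ with probability at most $1/x$.
\item (Hoeffding, Azuma) If $Z$ lies in an interval of length $a$, then $\log Ee^{Z}\le EZ+a^2/8$. If each of $T$ adapted variables lies, given the past, in an interval of length $a$, then their sum falls $x$ below the sum of their conditional means with probability at most $\exp\{-2x^2/(Ta^2)\}$.
\item For $P\ne Q$, the concave function of $\pi$ defining $\Capa(P,Q)$ vanishes at both endpoints and has derivative $\KL(P\|R_\pi)-\KL(Q\|R_\pi)$. At its maximizer, therefore,
\begin{equation}\label{kkt}
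\KL(P\|R_\pi)=\KL(Q\|R_\pi)=\Capa(P,Q).
\end{equation}
\end{itemize}
By independence, an unread entry chosen on the basis of earlier reads has, given those reads, the law of its segment.

\subsection{Appendix A: Two lemmas}

Put $\xi=\nu^2/V^2$.

\begin{lemma}\label{lem1}
Let $V\ge256$ and $g\in\cG$.

(a) Each of the functions $v=g,\ \log\phi_g,\ \log(1-\phi_g)$ takes values in an interval of length $V\nu$ and satisfies $|Pv-Qv|\le V\nu\|P-Q\|$. Moving each of $P$ and $Q$ by at most $\eta$ in Kolmogorov distance changes $d(g;P,Q)$ and $c(g;P,Q)$ by at most $\xi$.

(b) We have
\begin{equation}\label{cquad}
c(g;P,Q)\ge(Pg-Qg)/4-(Pg^2+Qg^2)/16,
\end{equation}
and for every $a\in V^{-1}\mathbb Z\cap[0,1]$,
\begin{equation}\label{crude}
\min\{D_V(P,Q),C_V(P,Q)\}\ge a\nu\|P-Q\|/4-a^2\nu^2/8 .
\end{equation}
If $\|P-Q\|\ge2\kappa\nu$ with $8/\sqrt V\le\kappa\le1/2$, the left side of \eqref{crude} is at least $\kappa^2\nu^2/16\ge4\nu^2/V$.
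\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem1}.}
(a) For a left-continuous step function $v$, the difference $|Pv-Qv|$ is at most $\|P-Q\|$ times the sum of the absolute jumps of $v$. For $g$ this sum is at most $V\nu$. The same holds for $\log\phi_g$ and $\log(1-\phi_g)$, which are $1$-Lipschitz functions of $g$. Hence $c$ changes by at most $V\nu\eta\le\xi$. The function $e^g$ takes values in $[1/V,V]$ and its absolute jumps sum to at most $V^2\nu$. Hence $d$ changes by at most $(V+V^3)\nu\eta\le\xi$.

(b) We have $\log(2\phi_g)=g/2-\log\cosh(g/2)\ge g/2-g^2/8$, and $1-\phi_g=\phi_{-g}$. Together with $\log(e^x+e^y)\ge\log2+(x+y)/2$, this gives \eqref{cquad}. Now take $g=\pm a\nu1_{(-\infty,x]}$ with the sign for which $Pg\ge Qg$. Hoeffding's bound gives $d\ge Pg-Qg-a^2\nu^2/8$. Combining this with \eqref{cquad} and taking the supremum over $x$ proves \eqref{crude}. For the last claim choose $a\in[\kappa/2,\kappa]$. \qed

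\begin{lemma}\label{lem2}
Let $V\to\infty$.

(a) For fixed $F$ and $\nu$, $\liminf D_V\ge D$ and $\liminf C_V\ge C$.

(b) If $F$ has an absolutely continuous density with $I<\infty$, and $\nu\to0$, then $\liminf D_V/\nu^2\ge I/2$ and $\liminf C_V/\nu^2\ge I/8$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem2}.}
(a) The supremum of $d(g;P,Q)$ over bounded measurable $g$ is $\KL(P\|Q)$, by the Donsker--Varadhan formula. The supremum of $c(g;P,Q)$ is at least $\Capa(P,Q)$. Indeed, with $\pi$ as in \eqref{kkt} and $0<t<1/2$, the choice $\phi_g=t+(1-2t)\pi\,dP/dR_\pi$ gives $c\ge\Capa(P,Q)+\log(1-2t)$.

Let $\mathcal H$ be the set of continuous functions that are constant outside a compact set. A bounded measurable function is an $L^1(P+Q)$ limit of uniformly bounded members of $\mathcal H$. So both suprema may be taken over $\mathcal H$.

Fix $D'<D$ and $C'<C$. For each $|\beta|\ge\nu$, some $g\in\mathcal H$ has $d(g;F,F_\beta)>D'$ and some $g\in\mathcal H$ has $c(g;F,F_\beta)>C'$. By dominated convergence these inequalities persist in a neighbourhood of $\beta$. To handle large $|\beta|$, take $g\in\mathcal H$ with $|g|\le A$, equal to $A$ on $[-A',A']$ and to $-A$ outside $[-A'-1,A'+1]$. As $|\beta|\to\infty$ and then $A'\to\infty$,
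\[
d\to2A,\qquad c\to\log\{2e^A/(1+e^A)\}.
\]
Since $C'<\log2$, one such function serves for all large $|\beta|$. By compactness, finitely many members of $\mathcal H$ serve for all $|\beta|\ge\nu$.

Each of these is a uniform limit of members of $\cG$ as $V\to\infty$: approximate it by a fixed step function and round the coefficients. Since $d$ and $c$ are $2$-Lipschitz in $g$ for the uniform norm, $\liminf D_V\ge D'$ and $\liminf C_V\ge C'$.

(b) Choose a step function $\psi=a_0+\sum_ja_j1_{(-\infty,x_j]}$ close to $-f'/f$ in $L^2(F)$. Then
\[
I_1:=-\int\psi f'=-\sum_ja_jf(x_j)\qquad\text{and}\qquad I_2:=F\psi^2
\]
are as close to $I>0$ as we wish. Round the coefficients to $V^{-1}\mathbb Z$ to obtain $\psi_V$, and put $g=-\operatorname{sgn}(\beta)\nu\psi_V$. This belongs to $\cG$ for large $V$.

Fix $A>1$. Since $f$ is continuous, we have, uniformly over $\nu\le|\beta|\le A\nu$,
\[
Fg-F_\beta g=\nu|\beta|I_1+o(\nu^2),
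\]
and both $Fg^2$ and $F_\beta g^2$ equal $\nu^2I_2+o(\nu^2)$. Also $\log F_\beta e^g\le F_\beta g+F_\beta g^2/2+O(\nu^3)$. With \eqref{cquad} this gives
\[
d\ge\nu^2\{I_1-I_2/2+o(1)\},\qquad c\ge\nu^2\{I_1/4-I_2/8+o(1)\}.
\]
For $|\beta|>A\nu$ and small $\nu$, \eqref{kappa} and \eqref{crude} with $a=1$ bound both suprema below by $\nu^2(\kappa A/2-1/8)$. This exceeds $I\nu^2$ if $A$ is large. Let $I_1,I_2\to I$ to finish. \qed

\subsection{Appendix B: Proof of Theorem \ref{main}}

We have $V\ge256$. The lower bound on $D_V$ and $C_V$ follows from \eqref{kappa} and Lemma~\ref{lem1}(b). Since $\cG$ is invariant under translation,
\begin{equation}\label{basic}
D_V(P_k,P_{k+1})\ge D_V\ge4\nu^2/V,\qquad C_V(P_k,P_{k+1})\ge C_V\ge4\nu^2/V .
\end{equation}
In particular $\xi\le\gamma\min(D_V,C_V)/4$. The definitions give
\begin{equation}\label{sizes}
V^{13}\Lambda\le b\nu^2\le4V^{13}\Lambda,\qquad b\eta^2\ge V\Lambda,\qquad
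e^{-V\Lambda}\le\frac{e^{1-V}\delta}{M\log(16+\alpha\nu^2)} .
\end{equation}
By \eqref{spacing}, $\alpha\ge V^2b/4\ge12(V+1)b$. Since $\alpha-12b<s\le\alpha-8b$, it follows that $s\ge4b$ and $n/s\le(1+\gamma)M$. We shall exclude five events, each of probability at most $\delta/5$.

\medskip\noindent
{\bf Step 1. Accuracy of the blocks.} Call a probe or a reference \emph{pure} if it lies within one segment. Let $E_1$ be the event that each pure probe and each pure reference has its empirical law within $\eta$ of the law of its segment. There are at most $6M$ such blocks, so $\Pr(E_1^c)\le12Me^{-2V\Lambda}\le\delta/5$.

The reference of station $0$ is pure. On $E_1$, Lemma~\ref{lem1}(a) therefore gives
\begin{equation}\label{Dhat}
|\hat D-D_V|\le\xi .
\end{equation}
For $j\le K+1\le M$ we have $\ell_j\le V\Lambda$, so $(1+\gamma)\ell_j/\hat D\le V^2\Lambda/\nu^2\le b$. Thus on $E_1$
\[
m_j=(1+\gamma)\ell_j/\hat D\ \ge\ \underline m_j:=(1+\gamma)\ell_j/(D_V+\xi).
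\]

\medskip\noindent
{\bf Step 2. The number of changes.} Put $u_k=\lceil z_k/s\rceil$ for $0\le k\le K$. These integers increase strictly. Since $z_k\le u_ks$ and $u_ks+4b<z_k+\alpha$, station $u_k$ exists and lies in segment $k+1$. Let $E_2$ be the event that
\[
\|\hat F_{u_k,t}-P_k\|>3\eta\qquad\text{for all }1\le k\le K\text{ and }\underline m_k\le t\le b .
\]
Fix $k$ and choose $g\in\cG$ with $d(g;P_k,P_{k+1})\ge D_V-\xi$. The process $\exp\{t(\hat F_{u_k,t}\,g-\log P_{k+1}e^g)\}$ is a martingale started at one. Suppose that $\|\hat F_{u_k,t}-P_k\|\le3\eta$ at some $t\ge\underline m_k$. Since $3V\nu\eta\le\xi$, the logarithm of the martingale at that time is at least
\[
\underline m_k(D_V-2\xi)\ge\ell_k\frac{(1+\gamma)(1-\gamma/2)}{1+\gamma/4}\ge\ell_k .
\]
Ville's inequality gives $\Pr(E_2^c)\le\sum_ke^{-\ell_k}\le\delta(1+V)/(10V)\le\delta/5$.

Work on $E_1\cap E_2$. We show by induction that, when station $u_k$ is left, exactly $k$ alarms have been raised and $\|\hat P_{k+1}-P_{k+1}\|\le\eta$. This holds for $k=0$. Assume it for $k-1$.

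All stations strictly between $u_{k-1}$ and $u_k$, except possibly $u_k-1$, lie in segment $k$. A probe lying in segment $k$ passes, at the latest at $t=b$. So an alarm before station $u_k$ can occur only at station $u_k-1$, and only if its probe straddles $z_k$. In that case its reference lies in segment $k+1$, so $\hat P_{k+1}$ is within $\eta$ of $P_{k+1}$, and station $u_k$ passes. Otherwise station $u_k$ is reached with $j=k$. It cannot pass on $E_2$, so it raises the $k$th alarm, and its reference is pure. This completes the induction.

All stations after $u_K$ pass. Hence $\hat K=K$, and in both cases above
\begin{equation}\label{bracket}
(i_k-1)s<z_k\le i_ks+2b .
\end{equation}

\medskip\noindent
{\bf Step 3. The cost of screening.} For a pure probe $i\ge1$ with segment law $P$, let $\tau_i$ be the largest $l\le b/q$ with $\|\hat F_{i,lq}-P\|>\eta$, and $\tau_i=0$ if there is none. For $l\ge1$,
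\[
\Pr(\tau_i\ge l)\le\sum_{l'\ge l}2e^{-2l'}\le e^{-l},
\]
so $Ee^{\tau_i/2}\le\sum_{l\ge0}e^{-l/2}<e$. The $\tau_i$ are independent and there are at most $n/s$ of them. By Markov's inequality, the event
\[
E_3=\Big\{\sum_i\tau_i\le2n/s+2\log(5/\delta)\Big\}
\]
has probability at least $1-\delta/5$.

Work on $E_1\cap E_2\cap E_3$. The references cost $(K+1)b$ reads, and the probes $u_k-1$ and $u_k$, $1\le k\le K$, cost at most $2Kb$. Every other probe is pure and is compared with an estimate of its own law, so it costs at most $m_{K+1}+q(\tau_i+1)$. By \eqref{Dhat},
\[
m_{K+1}\le\frac{(1+\gamma)^2}{1-\gamma/4}\,\frac L{D_V}+q .
\]
Since $(1+\gamma)^3/(1-\gamma/4)\le1+4\gamma$ and $2q\log(5/\delta)\le b$, screening costs at most
\begin{equation}\label{cost1}
(1+4\gamma)ML/D_V+8Mq+(3K+2)b .
\end{equation}

\medskip\noindent
{\bf Step 4. The search exhausts the cells around the change.} From now on condition on the odd entries, assumed to lie in $E_1\cap E_2\cap E_3$. Fix $k$ and write $P=P_k$, $Q=P_{k+1}$. By \eqref{bracket} and $s+8b\le\alpha$, the bracket is contained in $(z_{k-1},z_{k+1}]$. It has $H=\lfloor\alpha/(4b)\rfloor+1\le\alpha\nu^2$ cells, and the cell $h_0$ containing $z_k$ is neither the first nor the last. Lemma~\ref{lem1}(a) and \eqref{basic} give
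\begin{equation}\label{chat}
\hat c\ge(1-\gamma/4)C_V\ge3\nu^2/V,\qquad\text{so that}\qquad\xi\le\gamma\hat c/3 .
\end{equation}

Fix a target cell $h^*\in\{h_0-1,h_0,h_0+1\}$. Suppose it is not exhausted before step $t$, at which $Y_t$ is read from cell $h$. Put
\[
Z_t=\vartheta_t\log\rho_+(Y_t)+(1-\vartheta_t)\log\rho_-(Y_t),
\]
where $\vartheta_t=1$ if $h<h^*$, $\vartheta_t=0$ if $h>h^*$, and $\vartheta_t=1-\lambda$ if $h=h^*$. Once the target is exhausted, put $Z_t=\hat c$. By concavity of the logarithm, the update at step $t$ multiplies the weight of the target by at least $e^{Z_t}$. Deleting another cell increases this weight. The weight starts at $1/H$ and never exceeds one. So if the target is not exhausted when the search ends, then
\begin{equation}\label{stuck}
\sum_{t\le T}Z_t\le\log H\le\frac{T\hat c}{1+\gamma}\le T\hat c(1-\gamma+\gamma^2).
\end{equation}

We next bound the conditional means. By \eqref{rho} and Lemma~\ref{lem1}(a), both $P\log\rho_+$ and $Q\log\rho_-$ are at least $\hat c-\xi$. If $h<h_0-1$, then $Y_t\sim P$ and $\vartheta_t=1$. If $h>h_0+1$, then $Y_t\sim Q$ and $\vartheta_t=0$. In both cases the conditional mean of $Z_t$ is at least $\hat c-\xi$.

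There are at most $6b$ steps with $|h-h_0|\le1$. For these, note that $Q\log\rho_+$ and $P\log\rho_-$ are at least $\hat c-\xi-V\nu\|\hat P-\hat Q\|$. By \eqref{crude} with $a=1$, and \eqref{chat},
\[
V\nu\|\hat P-\hat Q\|\le V(4\hat c+\nu^2/2)\le V^2\hat c .
\]
As $T\ge V^4b$, the conditional means sum to at least
\[
T(\hat c-\xi)-6bV^2\hat c\ge T\hat c(1-\gamma/3-6\gamma^2).
\]
This exceeds the right side of \eqref{stuck} by at least $\gamma T\hat c/2$. Given the past, $Z_t$ lies in an interval of length $V\nu$. By Azuma's inequality, \eqref{stuck} has probability at most
\[
\exp\Big(-\frac{T\hat c^2}{2V^4\nu^2}\Big)\le\exp\Big(-\frac{b\nu^2}{V^2}\Big)\le e^{-V\Lambda}.
\]
Thus all three cells are exhausted, except with probability at most $3e^{-V\Lambda}$.

\medskip\noindent
{\bf Step 5. The signs of the exhausted cells.} The function $\chi$ takes values in an interval of length one, and $\hat P\chi=-\hat Q\chi=\|\hat P-\hat Q\|/2$. Since $\Delta_k\ge2\kappa\nu\ge16\nu/\sqrt V\ge8\eta$,
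\begin{equation}\label{drift}
\min(P\chi,-Q\chi)\ge\Delta_k/2-2\eta\ge\Delta_k/4 .
\end{equation}
Call a cell $h\ne h_0$ \emph{misleading} if the sum of $\chi$ over its last $b$ even entries is nonpositive and $h<h_0$, or positive and $h>h_0$. By Hoeffding's inequality this has probability at most $\exp(-b\Delta_k^2/8)\le e^{-V\Lambda}$.

A cell is read from left to right. So the event that its first $b$ even entries are read is independent of its last $b$ even entries. This event occurs for at most $T/b\le2V^4\log(\alpha\nu^2)$ cells. Summing over cells, the probability that some exhausted cell is misleading is at most $2V^4\log(\alpha\nu^2)e^{-V\Lambda}$. By \eqref{sizes}, the failures in Steps 4 and 5 have total probability, over all $k\le K$, at most $3V^4e^{1-V}\delta\le\delta/5$.

Outside these failures, cell $h_0-1$ is positive and no cell to the right of $h_0$ is positive. Hence $J_k$ consists of two exhausted cells and contains $z_k$.

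\medskip\noindent
{\bf Step 6. Locations and total cost.} Put $t_k=\lceil8\log(10K/\delta)/\Delta_k^2\rceil$. Let $S_t$ be the sum of $\chi$ over the first $t$ even entries of segment $k+1$. If $\hat z_k\ge z_k+2t_k$, then $S_t\ge0$ for some $t\ge t_k$. By \eqref{drift} and Hoeffding's bound, $\exp(\Delta_kS_t+t\Delta_k^2/8)$ is a supermartingale. So this event has probability at most $\exp(-t_k\Delta_k^2/8)\le\delta/(10K)$. The case $\hat z_k\le z_k-2t_k$ is symmetric, reading segment $k$ backwards. Outside a further event of probability $\delta/5$, we have for all $k$
\[
|\hat z_k-z_k|<2t_k\le17\log(10K/\delta)/\Delta_k^2 .
\]

By \eqref{chat}, each search costs at most $(1+4\gamma)\log(\alpha\nu^2)/C_V+(V^4+1)b$ reads. Adding \eqref{cost1} and using $q\le2V^{12}/\nu^2$ and \eqref{sizes} gives \eqref{reads}. \qed

\subsection{Appendix C: Proof of Theorem \ref{exact}}

\noindent{\bf Part (1).} Put $\Lambda_0=\log(M/\delta)$, and use primes for the thinned sequence. It has length $\lfloor n/p\rfloor$, change points $\lfloor z_k/p\rfloor$ and spacing at least $\alpha'=\lfloor\alpha/p\rfloor$. Since $p\le r=o(\alpha)$, we have $M'\sim M$. For large $n$ the definition of $p$ gives
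\[
\omega\Lambda_0/2\le\tfrac12\min(\alpha\nu^2,\ V\Lambda_0\alpha/r)\le\alpha'\nu^2\le2V\Lambda_0\alpha/r .
\]
As $V\to\infty$ and $V\le\log\omega$, the conditions of Theorem~\ref{main} hold for the thinned sequence when $n$ is large. In particular the procedure is $\delta$-reliable.

Work on the event of Theorem~\ref{main}. If $p=1$, the location errors are at most $r$ by \eqref{regime}. If $p>1$, they are at most $p\{5\log(10K/\delta)/(\kappa\nu)^2+1\}=O(r/V)$, which is below $r$ for large $n$.

The upper bound on $\alpha'\nu^2$ gives
\[
\log(\alpha'\nu^2)\le\log(\alpha/r)+\log(2V\Lambda_0),\qquad \Lambda'=O\{V\Lambda_0+\log\log(\alpha/r)\}.
\]
Hence, by \eqref{reads} and Lemma~\ref{lem2}(a),
\[
N\le(1+o(1))N^*+O(V^{19}\nu^{-2})\{M+K\Lambda_0+K\log\log(\alpha/r)\}.
\]
Now $K\Lambda_0=KL+K\log\{M/(K+1)\}\le KL+M$. So the expression in braces is at most
\[
\frac3\omega ML+\frac{\log\omega}\omega K\log(\alpha/r).
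\]
Since $N^*\asymp\nu^{-2}\{ML+K\log(\alpha/r)\}$ and $V\le\log\omega$, the remainder is $o(N^*)$.

\medskip\noindent
{\bf Part (2).} We construct one prior on $\cM_K$ under which both terms of $N^*$ must be paid, in disjoint parts of the sequence.

Put $\theta=\epsilon/8$. Choose $\beta'$ and $\beta''$ of modulus at least $\nu$, and a law $R$, such that
\begin{equation}\label{least}
\KL(F\|F_{\beta'})\le(1+\theta)D,\qquad \max\{\KL(F\|R),\KL(F_{\beta''}\|R)\}\le(1+\theta)C .
\end{equation}
We take for $R$ the mixture in \eqref{kkt}. The densities $dF/dR$ and $dF_{\beta''}/dR$ are then bounded, so their logarithms have finite variance under $F$ and $F_{\beta''}$ respectively.

Let $J=\lfloor\theta K\rfloor$ and $K_1=K-2J$. For $k\le K_1$, place $z_k$ in the \emph{zone} $((2k-1)\alpha,2k\alpha]$. Let the level alternate between $0$ and $\beta''$ at these points, ending at $0$. The intervals $(j\alpha,(j+1)\alpha]$ with $2K_1+1\le j\le\lfloor M\rfloor-2$ are called \emph{slots}. Let $\cU_J$ be the family of sets of $J$ slots, no two of them adjacent. For $U\in\cU_J$, set the level to $\beta'$ on the slots of $U$.

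This defines a signal in $\cM_K$, with law $\Pr_{z,U}$ and success event $\cS_{z,U}$. The prior takes $z=(z_1,\dots,z_{K_1})$ and $U$ independent and uniform. Let $N_1$ and $N_2$ count the reads in slots and in zones, and put
\[
B_1=(1-\epsilon)ML/D,\qquad B_2=(1-\epsilon)K\log(\alpha/r)/C .
\]
If $N\le(1-\epsilon)N^*$, then $N_1\le B_1$ or $N_2\le B_2$. It suffices to show that the prior average of $\Pr_{z,U}(\cS_{z,U},N_i\le B_i)$ tends to zero for $i=1,2$.

\medskip\noindent
{\bf Step 1. Reads in the slots.} We compare signals that differ by one slot, as is done for sparse supports by \citet{castro}. Fix $z$ and omit it from the notation. Let $A(U)$ be the set of slots $u$ with $U\cup\{u\}\in\cU_{J+1}$. Since $K=o(M)$, for large $n$ we have $(1-\theta)M\le|A(U)|\le M$. Counting pairs $(U,u)$ gives $(J+1)|\cU_{J+1}|\le M|\cU_J|$.

A set $U'\in\cU_{J+1}$ defines a signal in $\cM_{K+2}$. The events $\cS_{U'\setminus\{u\}}$, $u\in U'$, are disjoint because $2r<\alpha$, and each implies $\hat K=K$. By reliability, their probabilities under $\Pr_{U'}$ sum to at most $\delta$. Summing over $U'$ and using $J+1\ge\theta(K+1)/2$, we obtain
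\begin{equation}\label{count}
\frac1{|\cU_J|}\sum_{U\in\cU_J}\sum_{u\in A(U)}\Pr{}_{U\cup\{u\}}(\cS_U)\le\frac{\delta M}{J+1}\le\frac{2Me^{-L}}\theta .
\end{equation}

Fix $U$. For $u\in A(U)$, let $W_u$ be the sum of $\log(dF/dF_{\beta'})(X_i)$ over the entries read in slot $u$, and put $W=\sum_{u\in A(U)}W_u$. The rule for choosing indices is the same under every signal. So a change of measure on the sequence of reads, followed by Jensen's inequality, gives
\begin{equation}\label{jensen}
\sum_{u\in A(U)}\Pr{}_{U\cup\{u\}}(\cS_U)\ge E_U\Big[1_{\cS_U}\sum_{u\in A(U)}e^{-W_u}\Big]
\ge|A(U)|\,E_U\big[1_{\cS_U}e^{-W/|A(U)|}\big].
\end{equation}
Under $\Pr_U$, the successive reads in the slots of $A(U)$ form an initial part of an independent sequence with law $F$. On $\{N_1\le B_1\}$, therefore, $W$ is at most the maximum up to time $B_1$ of a random walk with mean step $\KL(F\|F_{\beta'})$. By the strong law of large numbers and \eqref{least},
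\begin{equation}\label{lln}
\Pr{}_U\{N_1\le B_1,\ W>(1+2\theta)DB_1\}=o(1),
\end{equation}
uniformly in $z$ and $U$. When $W\le(1+2\theta)DB_1$,
\[
\frac W{|A(U)|}\le\frac{(1+2\theta)(1-\epsilon)}{1-\theta}L\le(1-\epsilon/2)L .
\]
Thus the right side of \eqref{jensen} is at least
\[
(1-\theta)Me^{-(1-\epsilon/2)L}\{\Pr{}_U(\cS_U,N_1\le B_1)-o(1)\}.
\]
By \eqref{count}, the average of $\Pr_U(\cS_U,N_1\le B_1)$ is at most $O(e^{-\epsilon L/2})+o(1)$, which tends to zero.

\medskip\noindent
{\bf Step 2. Reads in the zones.} This step follows the strong converse for channel coding of \citet{wolfowitz}. Fix $U$ and omit it from the notation. Outside the zones, the law of the data does not depend on $z$. Let $\Pr_*$ keep that law outside the zones and make the entries inside them independent with law $R$.

The log-likelihood ratio $W$ of the reads, for $\Pr_z$ against $\Pr_*$, has one term for each read in a zone. Under $\Pr_z$, each term has conditional mean at most $(1+\theta)C$, and conditional variance at most some $v<\infty$. Kolmogorov's maximal inequality for martingales gives
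\begin{equation}\label{kolm}
\Pr{}_z\{N_2\le B_2,\ W>(1+2\theta)CB_2\}\le\frac v{\theta^2C^2B_2}=o(1).
\end{equation}
Hence, uniformly in $z$ and $U$,
\[
\Pr{}_z(\cS_z,N_2\le B_2)\le e^{(1+2\theta)CB_2}\Pr{}_*(\cS_z)+o(1).
\]
Any output is successful for at most $(3r)^{K_1}$ of the $\alpha^{K_1}$ values of $z$. Also $(1+2\theta)(1-\epsilon)\le1-3\epsilon/4$ and $K_1\ge(1-\epsilon/4)K$. The average over $z$ is therefore at most
\[
\exp\Big\{\Big(1-\frac{3\epsilon}4\Big)K\log\frac\alpha r-\Big(1-\frac\epsilon4\Big)K\log\frac\alpha{3r}\Big\}+o(1).
\]
This tends to zero because $\alpha/r\to\infty$, which proves (2).

\medskip\noindent
{\bf Part (3).} Reliability was used only in \eqref{count}. For an arbitrary procedure, the probabilities of the disjoint events there still sum to at most one. So the proof of (2) applies with $\delta$ replaced by $1$ and $L$ by $\log(K+1)$. Under the stated conditions this changes $N^*$ by a factor $1+o(1)$, and $\epsilon$ is arbitrary. \qed

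\subsection{Appendix D: Proof of Theorem \ref{weak}}

Throughout Appendix~C, read $I\nu^2/2$ for $D$ and $I\nu^2/8$ for $C$. The proof of part (1) kept track of the dependence on $\nu$, and it applies with Lemma~\ref{lem2}(b) in place of Lemma~\ref{lem2}(a).

For parts (2) and (3), take $\beta'=\beta''=\nu$ and $R=F_{\nu/2}$. By \eqref{reg} and translation invariance, \eqref{least} holds for large $n$, and every log-likelihood term has variance $O(\nu^2)$. Kolmogorov's maximal inequality then bounds the probabilities in \eqref{lln} and \eqref{kolm} by $O\{1/(\nu^2B_1)\}$ and $O\{1/(\nu^2B_2)\}$. Both tend to zero, since $\nu^2B_1\asymp ML$ and $\nu^2B_2\asymp K\log(\alpha/r)$. No other step used that $\nu$ is fixed. \qed

\subsection{Appendix E: Proof of Theorem \ref{ext}}

Appendix~B uses the location model only through three facts: $\Delta_k\ge2\kappa\nu$ with $V\ge64/\kappa^2$, the inequalities \eqref{basic}, and the inequality \eqref{Dhat}. Set $\kappa=1/2$ and $D_V=C_V=\nu^2/64=4\nu^2/V$. The first fact is then the hypothesis, the second follows from Lemma~\ref{lem1}(b), and the third holds because $\hat D=D_V$. So Steps 1--6 of Appendix~B apply as written. \qed

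\begin{thebibliography}{99}

\bibitem[Arimoto(1972)]{arimoto}
Arimoto, S. (1972) ``An algorithm for computing the capacity of arbitrary discrete memoryless channels.'' \textit{IEEE Transactions on Information Theory}, \textbf{18}, 14--20.

\bibitem[Blahut(1972)]{blahut}
Blahut, R. E. (1972) ``Computation of channel capacity and rate-distortion functions.'' \textit{IEEE Transactions on Information Theory}, \textbf{18}, 460--473.

\bibitem[Burnashev and Zigangirov(1974)]{bz}
Burnashev, M. V. and Zigangirov, K. Sh. (1974) ``An interval estimation problem for controlled observations.'' \textit{Problems of Information Transmission}, \textbf{10}, 223--231.

\bibitem[Castro(2014)]{castro}
Castro, R. M. (2014) ``Adaptive sensing performance lower bounds for sparse signal detection and support estimation.'' \textit{Bernoulli}, \textbf{20}. arXiv:1206.0648.

\bibitem[Chan and Walther(2013)]{chanwalther}
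Chan, H. P. and Walther, G. (2013) ``Detection with the scan and the average likelihood ratio.'' \textit{Statistica Sinica}, \textbf{23}, 409--428.

\bibitem[Cho and Kirch(2022)]{chokirch}
Cho, H. and Kirch, C. (2022) ``Two-stage data segmentation permitting multiscale change points, heavy tails and dependence.'' \textit{Annals of the Institute of Statistical Mathematics}, \textbf{74}. arXiv:1910.12486.

\bibitem[Davis and Walther(2026)]{davis}
Davis, L. and Walther, G. (2026) ``An optimal false discovery rate controlling procedure for changepoint detection.'' arXiv:2608.00219.

\bibitem[Eichinger and Kirch(2018)]{eichinger}
Eichinger, B. and Kirch, C. (2018) ``A MOSUM procedure for the estimation of multiple random change points.'' \textit{Bernoulli}, \textbf{24}, 526--564.

\bibitem[Graf and Thuot(2026)]{graf}
Graf, M. and Thuot, V. (2026) ``The sample complexity of multiple change point identification under bandit feedback.'' arXiv:2605.13252.

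\bibitem[Gretta and Price(2023)]{gretta}
Gretta, L. and Price, E. (2023) ``Sharp noisy binary search with monotonic probabilities.'' arXiv:2311.00840.

\bibitem[Horstein(1963)]{horstein}
Horstein, M. (1963) ``Sequential transmission using noiseless feedback.'' \textit{IEEE Transactions on Information Theory}, \textbf{9}, 136--143.

\bibitem[Kov\'acs et al.(2024)]{kovacs}
Kov\'acs, S., Li, H., Haubner, L., Munk, A. and B\"uhlmann, P. (2024) ``Optimistic search: change point estimation for large-scale data via adaptive logarithmic queries.'' \textit{Journal of Machine Learning Research}, \textbf{25}(297), 1--64.

\bibitem[Lazzaro and Pike-Burke(2025)]{lazzaro}
Lazzaro, J. and Pike-Burke, C. (2025) ``Fixed-confidence multiple change point identification under bandit feedback.'' \textit{Proceedings of Machine Learning Research}, \textbf{267}.

\bibitem[Lu et al.(2017)]{lu}
Lu, Z., Banerjee, M. and Michailidis, G. (2017) ``Intelligent sampling for multiple change-points in exceedingly long time series with rate guarantees.'' arXiv:1710.07420.

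\bibitem[Madrid Padilla et al.(2019)]{padilla}
Madrid Padilla, O. H., Yu, Y., Wang, D. and Rinaldo, A. (2019) ``Optimal nonparametric change point detection and localization.'' arXiv:1905.10019.

\bibitem[Malloy and Nowak(2014)]{malloy}
Malloy, M. L. and Nowak, R. (2014) ``Sequential testing for sparse recovery.'' \textit{IEEE Transactions on Information Theory}, \textbf{60}. arXiv:1212.1801.

\bibitem[Massart(1990)]{massart}
Massart, P. (1990) ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.'' \textit{Annals of Probability}, \textbf{18}, 1269--1283.

\bibitem[Page(1954)]{page}
Page, E. S. (1954) ``Continuous inspection schemes.'' \textit{Biometrika}, \textbf{41}, 100--115.

\bibitem[T\'anczos and Castro(2013)]{tanczos}
T\'anczos, E. and Castro, R. M. (2013) ``Adaptive sensing for estimation of structured sparse signals.'' arXiv:1311.7118.

\bibitem[Verzelen et al.(2023)]{verzelen}
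Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023) ``Optimal change-point detection and localization.'' \textit{Annals of Statistics}, \textbf{51}. arXiv:2010.11470.

\bibitem[Wolfowitz(1957)]{wolfowitz}
Wolfowitz, J. (1957) ``The coding of messages subject to chance errors.'' \textit{Illinois Journal of Mathematics}, \textbf{1}, 591--606.

\bibitem[Zhao et al.(2020)]{pulse}
Zhao, W., Zhu, X. and Zhu, L. (2020) ``Detecting multiple change points: a PULSE criterion.'' arXiv:2003.01280.

\end{thebibliography}

\end{document}
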